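# Multiplier rules for nonconvex preorders and a metric characterization of the SNC property

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, in an arbitrary Banach space, which closed translation-invariant preorders with a scalarization direction admit a Fermat rule for all set-valued optimization problems with closed graph. No convexity or regularity of the domination set is assumed. We first introduce a comparison property of distance functions and prove that, for closed sets in Asplund spaces, it is equivalent to sequential normal compactness (SNC). We then show that in every Banach space this property is necessary and sufficient for the Fermat rule, stated with approximate normals. The equivalence holds at minimal solutions for transitive domination sets, and at limits of local minimizers of the scalarized problem without transitivity. Finally, in weakly compactly generated spaces, such a preorder admits the rule exactly when one of its scalarization functionals is Lipschitz on a closed subspace of finite codimension. Equivalently, its recession cone is solid in such a subspace. This reduction to convex cones fails in $\ell_\infty$.

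**Key Words:** Domination sets; Fermat rule; Preorders; Scalarization functionals; Sequential normal compactness.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 49J52, 49J53

# 1 Introduction

In this paper, we ask for which domination sets $\Theta$ every minimal solution of every set-valued optimization problem with closed graph has a nonzero multiplier. We answer the question for all closed sets with a scalarization direction that generate a preorder, that is, satisfy $0\in\Theta$ and $\Theta+\Theta\subseteq\Theta$. Such sets need not be convex, conical, solid or even connected.

Multiplier rules in infinite dimensions rest on a compactness hypothesis. In general Banach spaces one uses the compactly epi-Lipschitzian (CEL) property of Borwein and Strojwas [5]; see Jourani and Thibault [16], Ioffe [15] and, for convex ordering cones, Zheng and Ng [18]. In Asplund spaces the weaker SNC property suffices [1, 17]. Bao and Tammer [2] proved that a set is SNC exactly when its scalarization functional in the sense of [11] is sequentially normally epi-compact. They obtained a Fermat rule for nonconvex SNC domination sets [2, Theorem 4.5] and a subdifferential version for pointed transitive ones [2, Corollary 4.12].

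Examples show that the compactness hypothesis cannot simply be deleted [17, Example 2.23]. They do not tell us whether a given nonconvex order needs it. It is also unclear what the hypothesis means geometrically. The CEL property has a description by normals [15] and an explicit form for convex sets [4]. By Fabian and Mordukhovich [10], it agrees with SNC in weakly compactly generated (WCG) Asplund spaces, but is strictly stronger in some other Asplund spaces.

Our answer uses the following property. A closed set is *sequentially epi-Lipschitzian* (SEL) at a point if, whenever equivalent norms $q_n$ decrease pointwise to zero, one of the $q_n$-distances to the set is majorized by the original distance near that point. For domination sets as in Definition 2.1 we prove the following.

1. SEL is equivalent to SNC in every Asplund space and to CEL in every WCG space. This holds for all closed sets (Theorems 3.4 and 3.5).
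2. In every Banach space, $\Theta$ is SEL at $0$ if and only if the Fermat rule holds at all limiting solutions, which are limits of local minimizers of the scalarized problem (Theorem 4.5).
3. If $\Theta$ is transitive, it is SEL at $0$ if and only if the Fermat rule holds at all minimal solutions (Theorem 4.6). Otherwise every bounded linear operator into the space is the strict Hadamard derivative of a Lipschitz objective at a minimal solution (Corollary 4.7).
4. In WCG spaces, a transitive $\Theta$ admits the Fermat rule if and only if its recession cone is solid in a closed subspace of finite codimension (Theorem 5.1). In $\ell_\infty$ there is a closed partial order that admits the rule although its recession cone is a ray (Example 5.2).

To our knowledge, no primal description of SNC for arbitrary closed sets in all Asplund spaces, and no such classification of nonconvex preorders, has been published.

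Section 2 collects the tools, and Section 3 studies the SEL property. Section 4 proves the Fermat rule and its converses. Section 5 applies them to the structure of preorders, and Section 6 concludes.

# 2 Preliminaries

## 2.1 Domination sets and scalarization

All spaces are real Banach spaces, and products carry the sum norm. The closed unit balls of a space and of its dual are $\mathbb B$ and $\mathbb B^*$. We write $d_A(y)$ for the distance from $y$ to $A$, and $d^q_A(y)$ for the distance in another norm $q$.

Let $\Theta\subseteq Y$ be nonempty and closed. As in [2], $\operatorname{dir}(\Theta)$ consists of the vectors $k\ne0$ such that $\Theta+\mathbb R_+k\subseteq\Theta$ and $\Theta$ contains no line parallel to $k$. For such $k$ the scalarization functional
$$\varphi_{\Theta,k}(y):=\inf\{t\in\mathbb R\mid y\in tk-\Theta\}$$
takes values in $\mathbb R\cup\{+\infty\}$, is lower semicontinuous, and satisfies
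$$\varphi_{\Theta,k}(y)\le t\iff y\in tk-\Theta; \tag{1}$$
see [2, Lemma 2.3].

**Definition 2.1. (domination sets).** A *domination set with direction $k$* is a closed set $\Theta$ with $k\in\operatorname{dir}(\Theta)$ and $\varphi_{\Theta,k}(0)=0$. It is *transitive* if $\Theta+\Theta\subseteq\Theta$.

Transitivity means that the relation $y_1\in y_2-\Theta$ is a preorder. If $0\in\Theta$ and $\Theta+\Theta\subseteq\Theta$, the condition $\varphi_{\Theta,k}(0)=0$ holds for every $k\in\operatorname{dir}(\Theta)$. Indeed, $-tk\in\Theta$ with $t>0$ would give $\mathbb Rk\subseteq\Theta$.

## 2.2 Generalized differentiation and normal compactness

We use Ekeland's principle in the following form. Let $g$ be a real-valued lower semicontinuous function, bounded below on a complete metric space $(E,\varrho)$, and let $z_0\in E$. Then there is $z\in E$ with $g(z)+\varrho(z,z_0)\le g(z_0)$ and $g(z)<g(z')+\varrho(z',z)$ for all $z'\ne z$.

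**Lemma 2.2. (approximate subdifferential, [13, 14]).** For locally Lipschitz functions on Banach spaces, Ioffe's approximate subdifferential $\partial_a$ has the following properties.

- (a) It is contained in Clarke's generalized gradient, and it is the usual subdifferential for convex functions.
- (b) $0\in\partial_ag(z)$ at every local minimizer $z$ of $g$.
- (c) $\partial_a(g_1+cg_2)(z)\subseteq\partial_ag_1(z)+c\,\partial_ag_2(z)$ for $c>0$. If $g(z_1,z_2)=g_1(z_1)+g_2(z_2)$, then $\partial_ag(z_1,z_2)\subseteq\partial_ag_1(z_1)\times\partial_ag_2(z_2)$.
- (d) Its graph is closed in the product of the norm and weak\* topologies.

For a closed set $A$ put $N_a(z;A):=\mathbb R_+\partial_ad_A(z)$. For $F:X\rightrightarrows Y$ with closed graph put
$$D_a^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_a((\bar x,\bar y);\operatorname{gph}F)\}.$$

A Lipschitz map $f:X\to Y$ has the *strict Hadamard derivative* $T\in L(X,Y)$ at $\bar x$ if, for every $v$, we have $(f(x+tv)-f(x))/t\to Tv$ as $x\to\bar x$ and $t\downarrow0$; see [6]. All vectors $(v,Tv)$ are then Clarke tangents to the graph, so
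$$D_a^*f(\bar x)(y^*)\subseteq\{T^*y^*\}. \tag{2}$$
For the same reason, (2) holds for the Clarke and the limiting coderivatives.

We denote the regular (Fréchet) normal cone and subdifferential by $\widehat N$ and $\widehat\partial$.

**Lemma 2.3. ([17, Theorems 2.20 and 2.33]).** In an Asplund space the following hold for every $\varepsilon>0$.

- (a) Let $A_1,A_2$ be closed, let $\bar z\in A_1\cap A_2$, and suppose that arbitrarily small translates of $A_2$ miss $A_1$. Then there are $z_i\in A_i\cap(\bar z+\varepsilon\mathbb B)$ and $z_i^*\in\widehat N(z_i;A_i)$ with $\|z_2^*\|=1$ and $\|z_1^*+z_2^*\|\le\varepsilon$.
- (b) Let $g_1$ be Lipschitz, let $g_2$ be proper and lower semicontinuous, and let $\bar z$ minimize $g_1+g_2$. Then there are $z_i\in\bar z+\varepsilon\mathbb B$ and $z_i^*\in\widehat\partial g_i(z_i)$ with $\|z_1^*+z_2^*\|\le\varepsilon$.

**Definition 2.4. (SNC and CEL properties).** Let $\Theta$ be closed and $\bar\theta\in\Theta$.

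- (i) $\Theta$ is SNC at $\bar\theta$ if the conditions $\Theta\ni\theta_n\to\bar\theta$, $y_n^*\in\widehat N(\theta_n;\Theta)$ and $y_n^*\xrightarrow{w^*}0$ imply $\|y_n^*\|\to0$.
- (ii) $\Theta$ is CEL at $\bar\theta$ if there are a compact set $K$ and a neighborhood $U$ of $\bar\theta$ such that
$$(\Theta\cap U)+t\mathbb B\subseteq\Theta+tK\quad\text{for all small }t>0. \tag{3}$$

# 3 A metric form of the SNC property

In this section, $\Theta$ is an arbitrary closed subset of a Banach space $Y$, and $\bar\theta\in\Theta$.

**Definition 3.1. (SEL property).** A *vanishing sequence* is a sequence $q_1\ge q_2\ge\cdots$ of equivalent norms on $Y$ with $q_n(y)\to0$ for every $y\in Y$. The set $\Theta$ is *sequentially epi-Lipschitzian* (SEL) at $\bar\theta$ if for every vanishing sequence there are an index $n$ and a neighborhood $U$ of $\bar\theta$ such that
$$d^{q_n}_\Theta(y)\le d_\Theta(y)\quad\text{for all }y\in U. \tag{4}$$

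Positive multiples of vanishing sequences are vanishing, so the property is invariant under equivalent renorming. We will use (4) as follows: if $y\in U$, $s>0$ and $d_\Theta(y)\le s$, then $q_n(y-\theta)<2s$ for some $\theta\in\Theta$.

**Lemma 3.2. (a sufficient condition).** If (3) holds with a set $K$ on which every vanishing sequence tends to zero uniformly, then $\Theta$ is SEL at $\bar\theta$. In particular, CEL implies SEL.

*Proof.* Choose $n$ with $q_n\le1/2$ on $K$. For $y\notin\Theta$ near $\bar\theta$, apply (3) with $t=2d_\Theta(y)$. This gives $y\in\Theta+tK$, and (4) follows. For compact $K$, the uniform convergence is Dini's theorem. $\square$

The next lemma is a Bishop–Phelps argument. It turns the failure of (4) into a sequence of truncated cones that touch $\Theta$ only at their vertices.

**Lemma 3.3. (exterior cones).** If $\Theta$ is not SEL at $\bar\theta$, there are a vanishing sequence $(q_n)$, points $\theta_n\in\Theta$ with $\theta_n\to\bar\theta$, unit vectors $u_n$ and numbers $r_n>0$ such that
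$$q_n(\theta-\theta_n-su_n)>s\quad\text{for all }\theta\in\Theta,\ 0<s\le r_n. \tag{5}$$

*Proof.* Take a vanishing sequence for which (4) fails for all $n$ and $U$. Fix $n$, and fix $c$ with $\|\cdot\|\le cq_n$. Choose $y$ with
$$\|y-\bar\theta\|<\frac1{n(c+3)}\quad\text{and}\quad d_\Theta(y)<d_\Theta^{q_n}(y).$$
Then $y\notin\Theta$. There is $\theta^0\in\Theta$ such that $t:=\|y-\theta^0\|$ satisfies $t<d^{q_n}_\Theta(y)$ and $t\le\|y-\bar\theta\|$. Put $u_n:=(y-\theta^0)/t$.

The set $E:=\{(w,\sigma)\in Y\times[0,t]\mid w+\sigma u_n\in\Theta\}$ is complete in the metric $\max\{q_n(w-w'),|\sigma-\sigma'|\}$. Apply Ekeland's principle to the function $-\sigma$, starting from $(\theta^0,0)$. We obtain $(w_0,\sigma_0)\in E$ with $q_n(w_0-\theta^0)\le\sigma_0$ and
$$q_n(w-w_0)>\sigma-\sigma_0\quad\text{for all }(w,\sigma)\in E\text{ with }\sigma>\sigma_0. \tag{6}$$

Let $\theta_n:=w_0+\sigma_0u_n$. If $\sigma_0=t$, then $q_n(\theta_n-y)\le t<d^{q_n}_\Theta(y)$, which is impossible. Hence $r_n:=t-\sigma_0>0$, and (5) is (6) for the pair $(\theta-(\sigma_0+s)u_n,\sigma_0+s)$. Finally, $\|\theta_n-\theta^0\|\le(c+1)t$, so $\|\theta_n-\bar\theta\|<1/n$. $\square$

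**Theorem 3.4. (metric characterization of the SNC property).** If $\Theta$ is SEL at $\bar\theta$, then it is SNC at $\bar\theta$. The converse holds when $Y$ is Asplund.

*Proof.* Suppose that $\Theta$ is SEL but not SNC. Then there are $\theta_m\to\bar\theta$ and a weak\* null sequence of unit vectors $y_m^*\in\widehat N(\theta_m;\Theta)$. The norms
$$q_n(y):=3\sup_{m\ge n}|y_m^*(y)|+\|y\|/n$$
form a vanishing sequence. Take $n$ and $U$ from (4), an index $m\ge n$ with $\theta_m\in\operatorname{int}U$, and a unit vector $u$ with $y_m^*(u)>3/4$. For every small $s>0$ there is $\theta\in\Theta$ with $q_n(\theta_m+su-\theta)<2s$. Consequently,
$$\|\theta-\theta_m\|\le(2n+1)s\quad\text{and}\quad y_m^*(\theta-\theta_m)>\tfrac34s-\tfrac23s=\tfrac1{12}s.$$
This contradicts $y_m^*\in\widehat N(\theta_m;\Theta)$.

Now let $Y$ be Asplund and suppose that $\Theta$ is not SEL. With the data of Lemma 3.3, consider the closed convex set
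$$H_n:=\{\theta_n+su_n+w\mid 0\le s\le r_n/2,\ q_n(w)\le s\}.$$
It contains $\theta_n$, and by (5) its translates by $\tau u_n$, $0<\tau\le r_n/2$, miss $\Theta$. Lemma 2.3(a) gives $\theta_n'\in\Theta$ and $h_n\in H_n$, as close to $\theta_n$ as we wish, and normals
$$y_n^*\in\widehat N(\theta_n';\Theta),\qquad z_n^*\in\widehat N(h_n;H_n),\qquad \|z_n^*\|=1,\qquad\|y_n^*+z_n^*\|\le1/n.$$

Taking $\theta=\theta_n$ in (5) shows that $q_n(u_n)>1$. Write $h_n=\theta_n+su_n+w$ as in the definition of $H_n$. Since $q_n(h_n-\theta_n)\ge s(q_n(u_n)-1)$, we may arrange that $s<r_n/2$, and also that $\|\theta'_n-\theta_n\|\le 1/n$.

Then $h_n+\tau(u_n+v)\in H_n$ whenever $q_n(v)\le1$ and $\tau>0$ is small. Hence $z_n^*(v)\le-z_n^*(u_n)\le1$ for all such $v$, that is, $|z_n^*|\le q_n$. Thus $(z_n^*)$ and $(y_n^*)$ are weak\* null, while $\|y_n^*\|\to1$. So $\Theta$ is not SNC at $\bar\theta$. $\square$

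A space is WCG if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG. For Asplund WCG spaces, the next result also follows from Theorem 3.4 and [10, 15].

**Theorem 3.5. (SEL and CEL properties in WCG spaces).** If $Y$ is WCG, then $\Theta$ is SEL at $\bar\theta$ if and only if it is CEL at $\bar\theta$.

*Proof.* By Lemma 3.2, we only have to treat a set that is SEL. By [7], there are a reflexive space $R$ and an operator $T\in L(R,Y)$ with dense range. Put $g_z(r):=d_\Theta(z+Tr)$ and
$$S_m:=\bigcup\big\{\widehat\partial g_z(0)\ \big|\ z\notin\Theta,\ \|z-\bar\theta\|<1/m\big\}\subseteq\|T\|\,\mathbb B^*.$$

*Step 1: for some $m$, the weak closure of $S_m$ does not contain $0$.* Otherwise $(0,0)$ lies in the weak closure of the bounded set $\bigcup_m S_m\times\{1/m\}$ in the reflexive space $R^*\times\mathbb R$. Every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set [9]. Hence there are points $z_j\notin\Theta$ with $z_j\to\bar\theta$ and a weakly null sequence $\eta_j\in\widehat\partial g_{z_j}(0)$. Since $T$ has dense range,
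$$q_n(y):=\inf_{r\in R}\Big\{4\|y-Tr\|+4\sup_{j\ge n}|\eta_j(r)|+\|r\|/n\Big\}$$
defines a vanishing sequence.

Take $n$ and $U$ from (4). Fix $j\ge n$ with $\bar\theta+2\|z_j-\bar\theta\|\mathbb B\subseteq U$, and write $z=z_j$ and $\eta=\eta_j$. For $0<s<d_\Theta(z)$ choose $\theta\in\Theta$ with $\|z-\theta\|\le d_\Theta(z)+s/8$. Let $y$ be the point of the segment $[\theta,z]$ with $\|y-\theta\|=s$. Then $\|z-y\|\le d_\Theta(z)-7s/8$, and so $y\in U$. By (4), there are $\theta'\in\Theta$ and $r\in R$ with
$$\|y-\theta'-Tr\|+|\eta(r)|<s/2\quad\text{and}\quad\|r\|<2ns.$$
It follows that
$$g_z(-r)-g_z(0)+\eta(r)\le\|z-y\|+\|y-\theta'-Tr\|-d_\Theta(z)+|\eta(r)|<-3s/8.$$
As $s\downarrow0$, this contradicts $\eta\in\widehat\partial g_z(0)$.

*Step 2: the CEL property.* By Step 1, there are $m$ and $r_1,\dots,r_l\in R$ with $\max_i|\eta(r_i)|>2$ for all $\eta\in S_m$. Let $A$ be the convex hull of the points $\pm r_i$. Let $p$ be its Minkowski functional, equal to $+\infty$ outside the span of $A$.

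Suppose that $d_\Theta(z)<t$ and that $z+tT(A)$ lies in the open ball of radius $1/m$ about $\bar\theta$. We claim that $z+tT(A)$ meets $\Theta$. The function $g_z+p$ is smaller than $t$ at $0$ and larger than $t$ outside the compact set $tA$. It therefore attains its minimum at a point of $tA$.

If the claim fails, Lemma 2.3(b) gives $\eta\in S_m$ and a subgradient $\zeta$ of $p$ with $\|\eta+\zeta\|$ arbitrarily small. This is impossible, since $|\zeta(r_i)|\le1$ for all $i$. The claim, applied with $2t$ in place of $t$, yields (3) with $K=2T(A)$. $\square$

# 4 The Fermat rule for optimization problems with set-valued objectives

Let $\Theta\subseteq Y$ be a domination set with direction $k$. We consider the problem
$$\Theta\text{-minimize } F(x), \tag{7}$$
where $X$ is a Banach space and $F:X\rightrightarrows Y$ has closed graph. A closed constraint set is included by giving $F$ empty values outside it.

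**Definition 4.1. (solutions and multipliers).** Let $(\bar x,\bar y)\in\operatorname{gph}F$.

- (i) The pair is a *$\Theta$-minimal solution* if $F(X)\cap(\bar y-\Theta)=\{\bar y\}$.
- (ii) It is a *limiting solution* if it is the limit of local minimizers $(x_j,y_j)$ of the scalarized problem
$$\text{minimize }\varphi_{\Theta,k}(y-\bar y)\quad\text{subject to }(x,y)\in\operatorname{gph}F \tag{8}$$
with $\varphi_{\Theta,k}(y_j-\bar y)\to0$.
- (iii) A *multiplier* at $(\bar x,\bar y)$ is a functional $y^*\ne0$ with
$$y^*\in-N_a(0;\Theta)\quad\text{and}\quad0\in D_a^*F(\bar x,\bar y)(y^*).$$

We say that $\Theta$ *admits the Fermat rule* if every $\Theta$-minimal solution of every problem (7) has a multiplier.

Problem (8) is the scalarization used in [2]. By (1), a $\Theta$-minimal solution is a global minimizer of (8) with value $0$, and hence a limiting solution.

We begin with an openness result, which is classical for CEL sets [15, 16]. Without a compact set $K$, we cannot argue that approximate normals have a nonzero weak\* cluster point. Instead, we build a vanishing sequence out of all approximate multipliers.

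**Proposition 4.2. (openness in the absence of multipliers).** Let $\Theta$ be SEL at $0$, and suppose that there is no multiplier at $(\bar x,\bar y)\in\operatorname{gph}F$. Put
$$E:=\operatorname{gph}F\times\Theta,\qquad \bar z:=(\bar x,\bar y,0),\qquad S(x,y,\theta):=y+\theta.$$
Then there are $\delta,\rho>0$ such that, whenever $z_0\in E$, $\|z_0-\bar z\|<\rho$ and $\|w-Sz_0\|<\delta\rho$, some $z\in E$ satisfies $Sz=w$ and $\delta\|z-z_0\|\le\|w-Sz_0\|$.

*Proof.* *Step 1: the vanishing sequence.* Let $K_n$ consist of $0$ and of all $y^*\in\mathbb B^*$ such that
$$-S^*y^*\in2\partial_ad_E(z)+\tfrac1n\mathbb B^*\quad\text{for some }z\in E\text{ with }\|z-\bar z\|\le1/n.$$
The seminorms $p_n(v):=\sup\{|y^*(v)|\mid y^*\in K_n\}$ decrease with $n$.

They tend to zero pointwise. Otherwise some sequence $y_n^*\in K_n\setminus\{0\}$ has a weak\* cluster point $y^*\neq0$. Since $S^*y^*=(0,y^*,y^*)$, Lemma 2.2(c) and (d) give
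$$-\tfrac12(0,y^*,y^*)\in\partial_ad_{\operatorname{gph}F}(\bar x,\bar y)\times\partial_ad_\Theta(0).$$
Then $y^*$ is a multiplier, contrary to the assumption.

Thus $q_n:=4p_n+\|\cdot\|/n$ is a vanishing sequence. Fix $n$ and $U$ from (4). Put $\delta:=1/(8n)$, and choose $0<\rho\le1/(2n)$ with $2\rho\mathbb B\subseteq U$.

*Step 2: a correction within $\Theta$.* Let $z_0$ and $w$ be as in the statement. Ekeland's principle gives $z=(x,y,\theta)\in E$ such that $t:=\|Sz-w\|$ satisfies
$$t+\delta\|z-z_0\|\le\|Sz_0-w\|<\delta\rho, \tag{9}$$
$$\|S\zeta-w\|+\delta\|\zeta-z\|\ge t\quad\text{for all }\zeta\in E. \tag{10}$$
It suffices to prove that $t=0$. Suppose that $t>0$.

By (9), the point $\theta+w-Sz$ belongs to $U$, and its distance to $\Theta$ is at most $t$. Hence there is $\theta'\in\Theta$ such that $v:=\theta+w-Sz-\theta'$ satisfies $q_n(v)<2t$. For $z':=(x,y,\theta')\in E$ we obtain
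$$Sz'=w-v,\qquad p_n(v)<t/2,\qquad\|z'-z\|\le(2n+1)t. \tag{11}$$

*Step 3: an approximate multiplier that is large on $v$.* Consider the convex Lipschitz function
$$h(\zeta,\lambda):=\|S\zeta-w+(1-\lambda)v\|+\delta\|\zeta-z\|-\lambda t/2.$$
By (11), $h(z',0)\le3t/8$. By (10), $h(\zeta,1)\ge t/2$ for $\zeta\in E$.

Let $0<\varepsilon<\delta$. Ekeland's principle gives $(\zeta_0,\lambda_0)\in E\times[0,1]$ with $h(\zeta_0,\lambda_0)\le3t/8$ which minimizes
$$H(\zeta,\lambda):=h(\zeta,\lambda)+\varepsilon\|\zeta-\zeta_0\|+\varepsilon|\lambda-\lambda_0|$$
over $E\times[0,1]$. In particular, $\lambda_0<1$ and $\delta\|\zeta_0-z\|<t$. Together with (9), this gives $\|\zeta_0-\bar z\|<2\rho\le1/n$.

The function $H$ is $2$-Lipschitz in $\zeta$. For large $\ell$, the pair $(\zeta_0,\lambda_0)$ is therefore an unconstrained local minimizer of
$$H(\zeta,\lambda)+\ell\max\{-\lambda,0\}+2d_E(\zeta).$$
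Lemma 2.2 and convex subdifferential calculus give $y^*\in\mathbb B^*$ with
$$-S^*y^*\in2\partial_ad_E(\zeta_0)+(\delta+\varepsilon)\mathbb B^*\quad\text{and}\quad-y^*(v)\ge t/2-\varepsilon.$$
Thus $y^*\in K_n$ and $p_n(v)\ge t/2-\varepsilon$. For small $\varepsilon$ this contradicts (11). $\square$

We turn to the converse. Call a Lipschitz map $f:Y\to Y$ with $f(0)=0$ *tangent to the identity* if there are a constant $c$, a vanishing sequence $(q_n)$ and neighborhoods $V_n$ of $0$ such that
$$\|f(x)-f(x')-(x-x')\|\le c\,q_n(x-x')\quad\text{for all }n\text{ and all }x,x'\in V_n. \tag{12}$$
Its strict Hadamard derivative at $0$ is then the identity. By (2), there is no multiplier at $(0,0)$.

The function $\sigma$ in the next proof is modeled on the convex functions of Borwein and Fabian [3] that are Gâteaux but not Fréchet differentiable at a point.

**Proposition 4.3. (exterior cones with a common vertex).** Suppose that (5) holds for a vanishing sequence $(q_n)$, unit vectors $u_n$ and numbers $r_n>0$, with $\theta_n=0$ for all $n$. Then there is a map $f$ tangent to the identity such that $f(x)\notin-\Theta$ for all $x\ne0$.

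*Proof.* Choose $M\ge1$ with $q_1\le M\|\cdot\|$, and put $L:=12M$. After passing to a subsequence, we may assume that
$$q_{n+1}(u_n)\le1/L\quad\text{for all }n. \tag{13}$$
Take $c_n$ with $\|\cdot\|\le c_nq_n$, and choose numbers $a_n>0$ with
$$a_{n+1}\le a_n/2,\qquad La_n\le\min\{r_n,r_{n+1}\},\qquad a_nc_n\to0.$$

Define
$$\sigma(x):=\sup_n\max\{q_n(x)-a_n,0\}.$$
Then $\sigma$ is $M$-Lipschitz, $\sigma(0)=0$, and $\sigma(x)>0$ for $x\ne0$. If $q_1(x)\le a_N$, the terms with $n\le N$ vanish. Therefore
$$|\sigma(x)-\sigma(x')|\le q_N(x-x')\quad\text{whenever }q_1(x),q_1(x')\le a_N. \tag{14}$$

Next define a curve $\gamma:[0,a_1]\to Y$ by $\gamma(0):=0$ and, for $s\in[a_{n+1},a_n]$,
$$\gamma(s):=Ls\big(\lambda u_n+(1-\lambda)u_{n+1}\big),\qquad\lambda:=\max\{2s/a_n-1,0\}.$$
The pieces agree at the endpoints, and $\gamma$ is $5L$-Lipschitz. For $\|x\|\le a_1/M$ put
$$g(x):=x+\gamma(\sigma(x)).$$

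We claim that $g(x)\notin\Theta$ when $x\ne0$. Let $s:=\sigma(x)\in[a_{n+1},a_n]$, with $\lambda$ as above. By the definition of $\sigma$,
$$q_{n+1}(x)\le s+a_{n+1}\le2s\quad\text{and}\quad q_n(x)\le s+a_n.$$

*Case 1: $1-\lambda\ge1/(4M)$.* The number $s':=Ls(1-\lambda)$ satisfies $3s\le s'\le r_{n+1}$. By (13),
$$q_{n+1}(g(x)-s'u_{n+1})\le2s+Ls\,q_{n+1}(u_n)\le3s\le s'.$$
Hence $g(x)\notin\Theta$ by (5) with index $n+1$.

*Case 2: $1-\lambda<1/(4M)$.* Now $\lambda>3/4$ and $a_n<2s$. The number $s':=Ls\lambda$ satisfies $9Ms\le s'\le r_n$, and
$$q_n(g(x)-s'u_n)\le3s+Ls(1-\lambda)M\le6Ms\le s'.$$
Hence $g(x)\notin\Theta$ by (5) with index $n$.

Let $\pi$ be the radial retraction onto $(a_1/M)\mathbb B$. The map $f(x):=-g(-\pi(x))$ is Lipschitz, and $f(x)\notin-\Theta$ for $x\ne0$. By (14), it satisfies (12) with $c=5L$. $\square$

**Proposition 4.4. (exterior cones with moving vertices).** If $\Theta$ is not SEL at $0$, there is a map $f$ tangent to the identity for which $(0,0)$ is a limiting solution.

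*Proof.* Take the data of Lemma 3.3. If $\theta_n=0$ for infinitely many $n$, apply Proposition 4.3 to a subsequence. Otherwise we may assume that $0<\|\theta_{n+1}\|<\|\theta_n\|/4$ for all $n$.

Choose $0<\rho_n\le r_n$ so small that
$$D_n:=\{x\mid q_n(x-\theta_n)\le2\rho_n\}\subseteq\theta_n+\tfrac12\|\theta_n\|\mathbb B.$$
These closed sets are pairwise disjoint and do not contain $0$. Put
$$\beta_n(x):=\max\{\rho_n-|q_n(x-\theta_n)-\rho_n|,\,0\},\qquad g(x):=x+\sum_n\beta_n(x)u_n.$$
Each $\beta_n$ vanishes outside $D_n$ and is $1$-Lipschitz with respect to $q_n$. For any two points, at most two indices contribute to the difference of the sums. Hence $f(x):=-g(-x)$ is Lipschitz and satisfies (12) with $c=2$ and $V_N=Y\setminus\bigcup_{n<N}(-D_n)$.

We have $g(\theta_n)=\theta_n$. If $0<s:=q_n(x-\theta_n)\le\rho_n$, then $g(x)=x+su_n$, and (5) shows that $g(x)\notin\Theta$. By (1),
$$\varphi_{\Theta,k}(f(-\theta_n))\le0<\varphi_{\Theta,k}(f(x))\quad\text{for all }x\ne-\theta_n\text{ near }-\theta_n.$$
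So the pairs $(-\theta_n,-\theta_n)$ are local minimizers of (8) with $\bar y=0$. Their values tend to $0$, because $\varphi_{\Theta,k}$ is lower semicontinuous and vanishes at $0$. $\square$

**Theorem 4.5. (multipliers at limiting solutions).** Let $\Theta$ be a domination set with direction $k$ in a Banach space $Y$. Then $\Theta$ is SEL at $0$ if and only if every limiting solution of every problem (7) has a multiplier. In particular, a domination set that is SEL at $0$ admits the Fermat rule.

*Proof.* The "if" part follows from Proposition 4.4 and (2).

Conversely, let $\Theta$ be SEL at $0$, and suppose that a limiting solution $(\bar x,\bar y)$ has no multiplier. With $(x_j,y_j)$ as in Definition 4.1, put
$$\alpha_j:=\varphi_{\Theta,k}(y_j-\bar y),\qquad z_j:=(x_j,\,y_j,\,\alpha_jk-y_j+\bar y).$$
In the notation of Proposition 4.2, we have $z_j\in E$ by (1), $z_j\to\bar z$, and $Sz_j=\bar y+\alpha_jk$.

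Fix $j$ with $\|z_j-\bar z\|<\rho$. For every small $\tau>0$, Proposition 4.2 gives $(x,y,\theta)\in E$ within distance $\tau/\delta$ of $z_j$ such that $y+\theta=\bar y+(\alpha_j-\tau)k$. Then $\varphi_{\Theta,k}(y-\bar y)\le\alpha_j-\tau$, which contradicts the local minimality of $(x_j,y_j)$. $\square$

**Theorem 4.6. (preorders that admit the Fermat rule).** For a transitive domination set $\Theta$ in a Banach space $Y$, the following are equivalent.

- (a) $\Theta$ is SEL at $0$.
- (b) $\Theta$ admits the Fermat rule.
- (c) No Lipschitz map $f:Y\to Y$ has the identity as its strict Hadamard derivative at a $\Theta$-minimal solution.

If $Y$ is Asplund, they are also equivalent to

- (d) $\Theta$ is SNC at $0$.

*Proof.* Theorem 4.5 gives (a)$\Rightarrow$(b), inclusion (2) gives (b)$\Rightarrow$(c), and Theorem 3.4 gives (a)$\Leftrightarrow$(d).

Suppose that (a) fails, and take the data of Lemma 3.3. By transitivity, $\theta+\theta_n\in\Theta$ for every $\theta\in\Theta$. Inserting this point in (5), we get
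$$q_n(\theta-su_n)>s\quad\text{for all }\theta\in\Theta,\ 0<s\le r_n.$$
Proposition 4.3 now provides a map tangent to the identity for which $(0,0)$ is $\Theta$-minimal. Thus (c) fails. $\square$

**Corollary 4.7. (absence of first-order conditions).** Let $\Theta$ be a transitive domination set that is not SEL at $0$. For every Banach space $X$ and every $T\in L(X,Y)$, some Lipschitz map $X\to Y$ has strict Hadamard derivative $T$ at a $\Theta$-minimal solution. If $T$ is compact, this is a strict Fréchet derivative.

*Proof.* Take $f\circ T$, with $f$ from the preceding proof. If $T$ is compact, then $q_n\to0$ uniformly on $T(\mathbb B)$, and (12) gives strict Fréchet differentiability at $0$. $\square$

**Remark 4.8. (on the assumptions).**

(a) Since $d_\Theta$ is nonincreasing along $k$, Lemma 2.2(a) shows that every multiplier satisfies $y^*(k)\ge0$. Under the qualification condition that no multiplier vanishes at $k$, we obtain the normalization $y^*(k)=1$ of [2].

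(b) The counterexamples have no multiplier for the Clarke or the limiting coderivative either. In an Asplund space they satisfy the closedness and qualification hypotheses of [2, Theorem 4.5]. For transitive $\Theta$, the SNC property is therefore the weakest condition on $\Theta$ alone under which that theorem holds.

(c) Transitivity cannot be omitted from Theorem 4.6. In $\mathbb R\times\mathbb R\times\ell_2$, let $k=(1,0,0)$ and
$$\Theta=\{(a,b,x)\mid a\ge0\}\cup\{(a,b,0)\mid a\ge-|b|\}.$$
Every $\Theta$-minimal solution minimizes $y^*=(1,0,0)$ over $F(X)$, so exact penalization gives $0\in D_a^*F(\bar x,\bar y)(y^*)$. Moreover, $-y^*\in\partial_ad_\Theta(0,0,x)$ for $x\ne0$, and hence $-y^*\in N_a(0;\Theta)$. Thus $\Theta$ admits the Fermat rule. It is not SNC at $0$, because $(0,0,e_n)$ is a regular normal at $(-1/n,2/n,0)$.

# 5 Application to the structure of preorders

Let $\Theta$ be a transitive domination set. Its recession cone is the closed convex cone
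$$\Theta_\infty=\{v\mid\mathbb R_+v\subseteq\Theta\}.$$
We need an observation familiar from the Lie theory of semigroups [12]:
$$t_j\downarrow0,\quad v_j\to v,\quad t_jv_j\in\Theta\quad\Longrightarrow\quad v\in\Theta_\infty. \tag{15}$$
Indeed, for $s\ge0$ the points $\lfloor s/t_j\rfloor t_jv_j\in\Theta$ converge to $sv$.

We also use the theorem of Borwein, Lucet and Mordukhovich [4]: a closed convex cone is CEL if and only if its span is closed and of finite codimension and the cone has nonempty interior in that span.

**Theorem 5.1. (reduction to convex cones and Lipschitz scalarization).** For a transitive domination set $\Theta$ with direction $k$ in a WCG space $Y$, the following are equivalent.

- (a) $\Theta$ admits the Fermat rule.
- (b) $\Theta_\infty$ spans a closed subspace of finite codimension and has nonempty interior in it.
- (c) For some $e\in\operatorname{dir}(\Theta)$, the functional $\varphi_{\Theta,e}$ is finite and Lipschitz on a closed subspace of finite codimension.

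The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold in every Banach space.

*Proof.* (a)$\Rightarrow$(b). By Theorems 4.6 and 3.5, there is a compact set $K$ with $t\mathbb B\subseteq\Theta+tK$ for all small $t>0$. Given $b\in\mathbb B$, choose $t_j\downarrow0$ and $\kappa_j\in K$ with $t_j(b-\kappa_j)\in\Theta$ and $\kappa_j\to\kappa\in K$. By (15), $b-\kappa\in\Theta_\infty$. Hence $\mathbb B\subseteq\Theta_\infty+K$, and so $\Theta_\infty+t\mathbb B\subseteq\Theta_\infty+tK$ for all $t>0$. Thus $\Theta_\infty$ is CEL, and [4] gives (b).

(b)$\Rightarrow$(c). Let $Y_0$ be the span of $\Theta_\infty$. Choose $e$ and $\rho>0$ with $e+\rho(\mathbb B\cap Y_0)\subseteq\Theta_\infty$. Then $Y_0=\mathbb Re+\Theta_\infty$. An inclusion $y+\mathbb Re\subseteq\Theta$ would give $y+Y_0\subseteq\Theta$, which is impossible because $k\in Y_0$. So $e\in\operatorname{dir}(\Theta)$ and $\varphi_{\Theta,e}(0)=0$.

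For $v\in Y_0$ we have $\rho^{-1}\|v\|e-v\in\Theta$. By transitivity,
$$\varphi_{\Theta,e}(y+v)\le\varphi_{\Theta,e}(y)+\rho^{-1}\|v\|\quad\text{for all }y,v\in Y_0,$$
which proves (c).

(c)$\Rightarrow$(a). Let $P$ be a bounded projection onto the subspace in (c), and let $\ell$ be the Lipschitz constant. By (1), $t(Pb+\ell\|P\|e)\in\Theta$ for all $b\in\mathbb B$ and $t>0$. By transitivity, (3) holds with the compact set $K=\operatorname{cl}\,(I-P)(\mathbb B)-\ell\|P\|e$. Lemma 3.2 and Theorem 4.5 give (a). $\square$

Every $\Theta$-minimal solution is $\Theta_\infty$-minimal. In separable or reflexive spaces, a transitive domination set therefore admits the Fermat rule only if its convex recession cone already does. In other spaces the rule can come from the nonconvex part of the order.

**Example 5.2. (a Fermat rule that no convex suborder admits).** In $\ell_\infty$, let $\mathbf 1=(1,1,\dots)$, and let $s_j$ be the indicator of $\{1,\dots,j\}$. Let $\Theta$ be the closure of the set of all finite sums
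$$y=\lambda\mathbf 1+\sum_i\frac{b_i+3s_{j_i}}{j_i},\qquad\lambda\ge0,\quad j_i\in\mathbb N,\quad0\le b_i\le\mathbf 1, \tag{16}$$
where the sum over $i$ may be empty. This is a transitive domination set with direction $\mathbf 1$. It lies in the positive cone, so it generates a partial order.

*The set $\Theta$ admits the Fermat rule.* Given $0<t\le1/2$, choose $j$ with $2t\le1/j\le4t$. If $\|v\|\le t$, then $b:=jv+\frac12\mathbf 1$ satisfies $0\le b\le\mathbf 1$, and so $v+(\frac12\mathbf 1+3s_j)/j\in\Theta$. By transitivity, (3) holds with
$$K=[-2,0]\mathbf 1+12\,\mathbb B_{c_0}.$$

Every vanishing sequence on $\ell_\infty$ tends to zero uniformly on $\mathbb B_{c_0}$. Otherwise the Hahn–Banach theorem gives $y_n^*\in\ell_\infty^*$ with $|y_n^*|\le q_n$ and $\inf_n\|y_n^*|_{c_0}\|>0$. This contradicts Phillips' lemma [8], by which weak\* null sequences in $\ell_\infty^*$ are norm null on $c_0$. Lemma 3.2 and Theorem 4.5 now apply.

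*Its recession cone is $\mathbb R_+\mathbf 1$.* For $y$ as in (16), put $m:=\sum_i1/j_i$. Then
$$m\le\|y\|,\qquad\|y-\lambda\mathbf 1\|\le4m,\qquad\limsup_n y(n)\le\lambda+m.$$
If $l\|y\|<1$, then $l\le j_i$ for all $i$, and so $y(l)\ge\lambda+3m$. Therefore
$$d_{\mathbb R_+\mathbf 1}(y)\le2\big(y(l)-\limsup_ny(n)\big)\quad\text{whenever }l\|y\|<1.$$
By continuity, this holds for all $y\in\Theta$. For $v\in\Theta_\infty$, scaling gives the inequality for every $l$. Letting $l\to\infty$, we obtain $v\in\mathbb R_+\mathbf 1$.

*The recession cone does not admit the Fermat rule.* The Josefson–Nissenzweig theorem [8] gives a weak\* null sequence of unit vectors $y_n^*\in\ell_\infty^*$. The functionals $y\mapsto y_n^*(y)-y_n^*(\mathbf 1)\,y(1)$ are weak\* null, vanish on $\mathbf 1$, and have norms tending to $1$. So the ray is not SNC at $0$, and Theorems 3.4 and 4.6 apply. By (15), this ray is the only convex domination set contained in $\Theta$.

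By Theorem 5.1, the restriction of the same order to the separable space $c$ of convergent sequences does not admit the Fermat rule.

**Example 5.3. (SNC does not suffice outside Asplund spaces).** In $L_1[0,1]$, let $G$ be the closed group of integer-valued functions, let $k(t)=t$, and put $\Theta:=G+\mathbb R_+k$. The function
$$\psi(s):=d_G(sk)=\int_0^1d_{\mathbb Z}(st)\,dt$$
is continuous, positive for $s\neq0$, equal to $|s|/2$ near $0$, and tends to $1/4$ as $|s|\to\infty$. Hence the coefficient $s$ in $g+sk$ is unique, and these coefficients form a Cauchy sequence along every convergent sequence in $\Theta$. So $\Theta$ is a transitive domination set with direction $k$.

The set $\Theta$ is invariant under adding $\pm1_A$ for any measurable set $A$, so all its regular normals vanish. Likewise, its $\varepsilon$-normals have norm at most $\varepsilon$. Thus it is SNC, also in the sense of [17, Definition 1.20].

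Let $v\in\Theta_\infty$, and write $v/j=g_j+t_jk$ with $g_j\in G$ and $t_j\ge0$. Since $\psi(t_j)\le\|v\|/j$, the sequence $(jt_j)$ is bounded. The function $v-jt_jk=jg_j$ vanishes outside a set of measure at most $\|g_j\|$, which tends to $0$. Hence $v\in\mathbb R_+k$. By Theorem 5.1, $\Theta$ does not admit the Fermat rule.

# 6 Conclusions

For closed translation-invariant preorders with a scalarization direction, the SEL property decides whether the Fermat rule holds, in every Banach space. In Asplund spaces it is the SNC property. In WCG spaces it says that some scalarization functional is Lipschitz on a closed subspace of finite codimension.

Without transitivity, the SEL property characterizes the rule at limiting solutions. For minimal solutions alone it is then sufficient but not necessary, and we have no characterization in that case. We also do not know whether the recession cone of a transitive SNC domination set is SNC in every Asplund space.
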